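Claude

*Autonomous unpublished manuscript*

UDC 519.7

# On the exact order of the number of mistakes in nearest convex hull learning

*The paper determines how many corrections are needed to train the nearest convex hull classifier on its own mistakes. For at most $N$ classes in a $d$-dimensional ball of radius $R$, with convex hulls at distance at least $\varepsilon$ from each other, the worst-case number is $\min\{N\lambda^{d/2},\ N^{1/2}\lambda^{(d+1)/2},\ \lambda^{d}\}$, $\lambda=R/\varepsilon$, up to the $d$-th power of an absolute constant. For two classes, this is the square root of the known $\varepsilon$-net bound, and no dimension-free bound of Novikoff's type is possible. For every individual pair of convex classes, the worst-case number is expressed through volumes and diameters, up to a factor depending only on the dimension.*

**Keywords:** *learning on mistakes, nearest convex hull, mistake bound, convexified packing, volume product.*

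By Novikoff's theorem [1], the perceptron learns two classes that lie in a ball of radius $R$ and are separated by a strip of width $\varepsilon$ after $O((R/\varepsilon)^2)$ corrections, whatever the dimension. P.E. Hart [2] applied error correction to the nearest neighbor rule. Mistake bounds for nearest neighbor learning can be found in [3, 4]. V.I. Norkin [5] bounded the number of corrections for disjoint compact classes by the size of an $\varepsilon$-net. For convexly separated classes, he considered a second algorithm, which measures distances to the convex hulls of the stored objects. Its decision rule is the nearest convex hull classifier [6]. The finite convergence of this algorithm is obtained in [5] by the same net argument, which gives a bound of order $(R/\varepsilon)^d$ in $\mathbf R^d$. A different hull-based procedure, which consults an expert outside the current hulls, was analyzed for random flows in [7].

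The second algorithm of [5] works under the same hypothesis as the perceptron. It is therefore natural to ask whether it converges as fast as the perceptron, as slowly as the net bound allows, or at some rate of its own. We have not found this question in the literature. In this paper, we answer it by matching upper and lower bounds, first for the worst system of classes and then for given classes.

The proofs use sequences in which each point is far from the convex hull of its predecessors. They were introduced by S. Artstein, V. Milman, S. Szarek and N. Tomczak-Jaegermann [8], who estimated the logarithm of their maximal length up to constant factors (see also [9]). Here we need the length itself. The idea of balancing a region against a polar region by means of the volume product is taken from the work of S. Arya, G.D. da Fonseca and D.M. Mount on polytope approximation [10, 11]. Those works select an economical approximation of a fixed body, whereas our hulls grow in an order that we do not control. The spacing of points on paraboloids in our lower bounds is a standard device of convex approximation.

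Consider first the worst system of classes.

**Assumption 1.**

There are at least two and at most $N$ classes $C_n$. They are nonempty compact subsets of a ball of radius $R$ in the Euclidean space $\mathbf R^d$, $d\ge2$.

Their convex hulls satisfy $\operatorname{dist}(\operatorname{ch}C_i,\operatorname{ch}C_j)\ge\varepsilon>0$ for $i\ne j$, and $\lambda=R/\varepsilon\ge1$.

**Algorithm 1** (nearest convex hull learning on mistakes [5, Algorithm 2]).

*Step 0 (Start).* Nonempty compact sets of representatives $C_n^0\subseteq C_n$ are chosen, and $t=0$.

*Step 1 (New object).* The flow supplies a point $x$ of some class $C_n$.

*Step 2 (Comparison).* With $K_i^t=\operatorname{ch}C_i^t$, a *mistake* is recorded if

$$\operatorname{dist}(x,K_n^t)\ge\min_{i\ne n}\operatorname{dist}(x,K_i^t).\tag{1}$$

*Step 3 (Correction).* After a mistake, $C_n^{t+1}=C_n^t\cup\{x\}$. No other changes are made to the representatives.

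*Step 4 (Repetition).* The counter $t$ is increased by one, and the process returns to Step 1.

We call a mistake *strict* if inequality (1) is strict. Let $M(d,N,\lambda)$ be the largest number of mistakes over all classes satisfying Assumption 1, all initial sets and all flows. Below, $a,A$ are positive absolute constants and $a_d,A_d$ are positive constants depending only on $d$. Their values may change from line to line.

**Theorem 1.** *For all $d\ge2$, $N\ge2$ and $\lambda\ge1$,*

$$a^d\mu\le M(d,N,\lambda)\le A^d\mu,\qquad \mu=\min\{N\lambda^{d/2},\ N^{1/2}\lambda^{(d+1)/2},\ \lambda^d\}.$$

*The lower bound is attained with convex classes, one-point initial sets and strict mistakes only.*

**Remark 1.** The three terms of $\mu$ are the smallest for $N\le\lambda$, for $\lambda\le N\le\lambda^{d-1}$ and for $N\ge\lambda^{d-1}$, respectively. Thus the net bound has the right order only when the number of classes is at least of order $\lambda^{d-1}$.

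**Remark 2.** The theorem does not depend on how ties are resolved. It also holds if all presented objects are stored. Indeed, the upper bounds use only that each hull lies in the hull of its class and contains the initial set and the earlier mistakes of that class. The flows in the lower bound consist entirely of strict mistakes.

**Consequence 1.** For two classes, the worst-case number of mistakes lies between $(a\lambda)^{d/2}$ and $(A\lambda)^{d/2}$. In a fixed dimension, Novikoff's estimate $O(\lambda^2)$ therefore holds for Algorithm 1 if and only if $d\le4$. For a fixed sufficiently large $\lambda$, the number of mistakes grows exponentially with $d$.

The proof rests on two lemmas. Let $B^k$ be the unit ball of $\mathbf R^k$, $B=B^d$, and $v(E)=\operatorname{vol}E/\operatorname{vol}B$. For a compact convex set $K$ with support function $h_K$, we have

$$\operatorname{dist}(y,K)=\max_{u\in B}\,(\langle u,y\rangle-h_K(u)).\tag{2}$$

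We use the Rogers–Shephard inequality $v(Q-Q)\le4^dv(Q)$, valid for every convex body $Q$ [12]. We also use the Bourgain–Milman inequality $v(P)v(P^\circ)\ge a^d$, valid for every convex body $P=-P$ and its polar $P^\circ$ [13].

A sequence is called a *$\delta$-chain* if each of its points after the first is at distance at least $\delta$ from the convex hull of the preceding ones.

**Lemma 1.** *Let $x_0,\dots,x_m$ be a $\delta$-chain in a compact convex set $G$ of diameter $D$. Then there are pairwise disjoint compact sets $E_1,\dots,E_m\subset G+(\delta/2)B$ such that $E_j$ is symmetric about $x_j$ and*

$$m^2\le A^d\,\delta^{-d-1}D\;v(E_1\cup\dots\cup E_m).\tag{3}$$

**Proof.** Let $W(K)$ be the average of $h_K$ over $B$. Fix $j\ge1$ and put

$$K=\operatorname{ch}\{x_0,\dots,x_{j-1}\},\qquad K'=\operatorname{ch}\{x_0,\dots,x_j\},\qquad \Delta_j=W(K')-W(K).$$

The function $g(u)=\langle u,x_j\rangle-h_K(u)$ is concave, and $h_{K'}-h_K=\max\{g,0\}$. By (2), $g(u_0)\ge\delta$ for some $u_0\in B$. Hence $Q=\{u\in B:g(u)\ge0\}$ is a convex body containing $0$ and $u_0$. Since $g\ge\delta/2$ on $(Q+u_0)/2$, we get $\Delta_j\ge2^{-d-1}\delta\,v(Q)$.

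Put $P=Q-Q\supseteq Q$ and $E_j=x_j+(\delta/4)P^\circ$. The two volume inequalities give

$$v(E_j)\,\Delta_j\ge a^d\delta^{d+1}.\tag{4}$$

Let $y=x_j+z\in E_j$, so that $|\langle p,z\rangle|\le\delta/4$ for all $p\in P$. We claim that

$$\operatorname{dist}(y,K)\ge3\delta/4,\qquad\operatorname{dist}(y,K')\le\delta/2.\tag{5}$$

The first inequality follows from (2) with $u=u_0$. For the second, we must show that $\langle u,z\rangle+\min\{g(u),0\}\le\delta/2$ for all $u\in B$. This is clear for $u\in Q$. If $g(u)<0$, put $\theta=\delta/(\delta-g(u))\in(0,1)$. By concavity, $u_0+\theta(u-u_0)\in Q$, so $\theta(u-u_0)\in P$. Therefore

$$\langle u,z\rangle+g(u)=\langle u_0,z\rangle+\langle u-u_0,z\rangle+g(u)\le\frac\delta4+\frac{\delta-g(u)}4+g(u)\le\frac\delta2 .$$

Since the hulls increase with $j$, (5) shows that the sets $E_j$ are disjoint and lie in $G+(\delta/2)B$. Further, $\sum_j\Delta_j\le D$, because $W(\{x_0\})=0$ and $G\subseteq x_0+DB$. Taking square roots in (4), summing over $j$ and applying the Cauchy–Schwarz inequality, we obtain (3). ∎

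For the lower bounds, we need an identity. If $q$ is a quadratic form, $x=(s,y)$, $x'=(s',y')$ and $F(x)=s+q(y)$, then

$$\langle\nabla F(x),x-x'\rangle=F(x)-F(x')+q(y-y').\tag{6}$$

**Lemma 2.** *There is an absolute constant $\rho_0\ge5$ with the following property. Let $k=d-2$, $\rho\ge\rho_0$, $L\ge4\rho$ and $Z=[0,L]\times\rho B^k$. For the classes $C_1=Z\times\{0\}$ and $C_2=Z\times\{1\}$, some one-point initial sets and some flow produce at least $a^dL\rho^{k/2}$ strict mistakes.*

**Proof.** We omit the last coordinate and regard the current hulls $K_1,K_2$ as subsets of $Z$. A point $x\in Z$ presented in class $i$ is a strict mistake if

$$\operatorname{dist}(x,K_i)^2>\operatorname{dist}(x,K_{3-i})^2+1.\tag{7}$$

The initial point of class 1 is $(L,0)$.

*First stage.* Using strict mistakes only, we reach a state in which

$$K_1\supseteq\{0\}\times\beta\rho B^k,\qquad K_2\subseteq\{0\}\times\rho B^k,\tag{8}$$

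where $\beta\in(0,1)$ is an absolute constant.

Suppose first that $k$ is large. Put $\eta=0.01$ and $m=\lfloor e^{\eta^2k/8}\rfloor$. Take independent uniformly distributed unit vectors $w_0,\dots,w_{m+2}\in\mathbf R^k$, and let

$$z_t=w_t+2w_{t+1}+w_{t+2},\qquad0\le t\le m.$$

For a fixed $\tau\in(0,1)$ and a unit vector $u$, the spherical cap $\{w:\langle w,u\rangle\ge\tau\}$ has measure at most $e^{-k\tau^2/2}$ [14]. Its measure equals $(1-\tau^2)^{k/2+o(k)}$, since $\langle w,u\rangle$ has density proportional to $(1-s^2)^{(k-3)/2}$.

By the first estimate, with probability tending to one as $k\to\infty$,

$$|\langle w_i,w_j\rangle|\le\eta\quad\text{for all }i\ne j.\tag{9}$$

By the second, we can fix $\beta$ so small that caps with $\tau=3\beta$ have measure at least $e^{-\eta^2k/16}$ for large $k$. Take a $\beta$-net of the sphere with at most $(3/\beta)^k$ points. The directions of $z_1,z_5,z_9,\dots$ are independent and uniform. They all miss one of these caps centered at a net point with probability at most $(3/\beta)^k\exp(-\frac m4e^{-\eta^2k/16})$, which tends to zero.

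Hence, for $k\ge k_0$, where $k_0$ is absolute, we can fix the vectors $w_i$ so that (9) holds and every unit vector has inner product at least $2\beta$ with some $z_t/\|z_t\|$, $t$ odd. By (9), $2\le\|z_t\|\le3$. So the points $y_t=\rho z_t/3$ lie in $\rho B^k$, and the convex hull of those with odd $t$ contains $\beta\rho B^k$.

Let $(0,y_0)$ be the initial point of class 2. Present $(0,y_t)$, $t=1,\dots,m$, in class 1 for odd $t$ and in class 2 for even $t$. For $w=2w_{t+1}+w_{t+2}$, inequalities (9) give

$$\|z_t-z_{t-1}\|^2\le4.12,\qquad\|w\|^2\le5.04,\qquad\langle w,z_t\rangle\ge4.93,\qquad\langle w,z_s\rangle\le0.12\quad(s\le t-2).$$

The function $\langle w,y\rangle$ also vanishes at the point $(L,0)$. Thus the squared distance from $(0,y_t)$ to its own hull is at least $(\rho/3)^2\cdot4.81^2/5.04\ge4.59(\rho/3)^2$. The other hull contains $(0,y_{t-1})$, so the squared distance to it is at most $4.12(\rho/3)^2$. Since $\rho\ge5$, (7) holds at every step, and we arrive at (8).

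Suppose now that $1\le k<k_0$. We may assume that $\beta\le1/k_0$ and $\rho_0^2>k_0$. Let the initial point of class 2 be $(0,0)$. Present in class 1 the points $(0,y_j)$, where $y_0,\dots,y_k$ are the vertices of a regular simplex inscribed in $\rho B^k$. The linear function $\langle y_j,y\rangle/\rho-\rho s/(kL)$ of $(s,y)$ equals $\rho$ at $(0,y_j)$. It equals $-\rho/k$ at the other vertices and at $(L,0)$. So the squared distance from $(0,y_j)$ to the current hull $K_1$ is at least

$$\rho^2\frac{(1+1/k)^2}{1+1/k^2}\ge\rho^2\Big(1+\frac1k\Big)>\rho^2+1,$$

which is (7). The simplex contains $(\rho/k)B^k$, and (8) follows.

For $k=0$, class 2 starts at the point $0$, and we present the same point in class 1.

*Second stage.* By (8) and convexity, $K_1$ contains the cylinder $[0,L/2]\times(\beta\rho/2)B^k$. Put $q(y)=\|y\|^2/(2\rho)$. Let $Y$ be a maximal subset of $(\beta\rho/2)B^k$ with mutual distances at least $2\sqrt\rho$. Comparison of volumes gives $|Y|\ge(\beta\sqrt\rho/4)^k$. Present in class 2 the points

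$$x=(\sigma-q(y),\,y),\qquad y\in Y,\quad\sigma\in2\mathbf Z\cap[L/4,L/2],$$

in nondecreasing order of $\sigma=F(x)$. They all lie in the cylinder, hence in $K_1$.

For each earlier representative $x'$ of class 2, the right-hand side of (6) is at least 2. Indeed, a point of the first stage has $F(x')\le\rho/2\le L/4-2$. A point with smaller $\sigma$ has $F(x')\le F(x)-2$. A point with the same $\sigma$ has $q(y-y')\ge2$.

Since $\|\nabla F(x)\|\le\sqrt2$, we get $\operatorname{dist}(x,K_2)\ge\sqrt2$, and (7) holds. The number of presented points is at least $(L/16)(\beta\sqrt\rho/4)^k$. ∎

**Proof of Theorem 1.** *Upper bounds.* Replacing the classes by their convex hulls only adds admissible flows, so we assume that they are convex. For $x\in C_n$, let $f(x)\in[\varepsilon,2R]$ be the distance to the union of the other classes. By (1), a mistake at $x$ implies $\operatorname{dist}(x,K_n^t)\ge f(x)$.

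In particular, all points at which mistakes occur are at mutual distances at least $\varepsilon$. Their number is thus at most $(2\lambda+1)^d\le3^d\lambda^d$.

Next, the $m_n$ mistakes of class $n$, preceded by one initial representative, form an $\varepsilon$-chain. By Lemma 1,

$$m_n^2\le A^d\varepsilon^{-d-1}R\;v(C_n+(\varepsilon/2)B).$$

The sets $C_n+(\varepsilon/2)B$ have disjoint interiors and lie in a ball of radius $2R$. Hence $\sum_n m_n^2\le A^d\lambda^{d+1}$, and $\sum_n m_n\le A^dN^{1/2}\lambda^{(d+1)/2}$.

It remains to show that $m_n\le A^d\lambda^{d/2}$. Fix $\delta=2^i\varepsilon\le2R$, $i\ge0$. The mistakes $x_1,\dots,x_m$ of class $n$ with $\delta\le f(x_j)<2\delta$, preceded by an initial representative, form a $\delta$-chain. Let $E_j\subset H=C_n+(\delta/2)B$ be the sets of Lemma 1.

Within distance $2\delta$ of $x_j$ there is a point outside $C_n$. Separating it from $C_n$, we find a unit vector $u$ with

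$$\langle u,x_j\rangle\ge h_{C_n}(u)-2\delta=h_H(u)-5\delta/2.$$

If $y\in E_j$, then $2x_j-y\in E_j\subset H$, whence $\langle u,y\rangle\ge h_H(u)-5\delta$. Thus all the sets $E_j$ lie in the part of $H$ within distance $5\delta$ of its boundary.

The inner parallel bodies of $H$ are convex subsets of a ball of radius $2R$, so their surface areas do not exceed that of the ball. Integrating over the depth, we get $v(\bigcup_j E_j)\le5\delta d(2R)^{d-1}$. Now (3) gives

$$m\le A^d(R/\delta)^{d/2}=A^d\lambda^{d/2}2^{-id/2},$$

and summation over $i$ yields the required bound.

*Lower bound.* Let $\varepsilon=1$ and $R=\lambda$. If $\lambda<8\rho_0$, then $\mu\le(8\rho_0)^d$, and one strict mistake suffices. For orthonormal $e_1,e_2$, take the classes $\{e_1\}$ and $[-e_2,e_2]$, start the second class from $e_2$, and present $-e_2$.

Let $\lambda\ge8\rho_0$, $L=\lambda/2$, $k=d-2$ and $\rho_0\le\rho\le\lambda/8$. Translate the pair of Lemma 2 by the vectors $(0,y,2i)$, where $y$ runs over a maximal $3\rho$-separated subset of $(\lambda/2)B^k$ and $0\le i<\lfloor\lambda/4\rfloor$. This gives at least $(\lambda/8)(\lambda/(6\rho))^k$ pairs. All the resulting classes are at mutual distances at least 1. They lie in $\lambda B$, since $(1/2)^2+(5/8)^2+(1/2)^2<1$.

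Keep $\lfloor N/2\rfloor$ pairs, or all of them if there are fewer, and run their flows one after another. Additional classes can only decrease the right-hand side of (1), so strict mistakes remain strict. Therefore

$$M(d,N,\lambda)\ge a^d\min\{N,\ \lambda^{k+1}\rho^{-k}\}\,\lambda\rho^{k/2}.\tag{10}$$

If $N\le\lambda$, the choice $\rho=\lambda/8$ gives $a^dN\lambda^{d/2}$. If $N>\lambda$ and $k=0$, then (10) gives $a^d\lambda^d$.

In the remaining case, put $\rho_*=\frac18(\lambda^{k+1}/N)^{1/k}<\lambda/8$. If $\rho_*\ge\rho_0$, the choice $\rho=\rho_*$ gives $a^dN^{1/2}\lambda^{(d+1)/2}$. If $\rho_*<\rho_0$, then $N>\lambda^{k+1}(8\rho_0)^{-k}$, and the choice $\rho=\rho_0$ gives $a^d\lambda^d$. In each case the bound is at least $a^d\mu$. ∎

**Remark 3.** In an infinite-dimensional Hilbert space, the alternating flow of the first stage of Lemma 2 can be run with an infinite orthonormal sequence $w_t$. Algorithm 1 then errs at every step on two bounded closed convex classes at distance 1, although the perceptron learns these classes after finitely many corrections.

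**The case of given classes.**

**Assumption 2.**

The classes $C_1,\dots,C_N\subset\mathbf R^d$ are fixed, nonempty, compact, convex and pairwise disjoint.

For a compact convex set $G$ and $\delta>0$, put

$$\Phi(G,\delta)=\left(\frac{v(G+\delta B)}{\delta^d}\cdot\frac{\operatorname{diam}G+\delta}{\delta}\right)^{1/2}\ge1.$$

For an ordered pair $i\ne j$, put

$$\delta_k=2^k\operatorname{dist}(C_i,C_j),\qquad G_k=\{x\in C_i:\operatorname{dist}(x,C_j)\le\delta_k\},\qquad S_{ij}=\sum_{k=1}^p\Phi(G_k,\delta_k),$$

where $p$ is the least positive integer with $G_p=C_i$. Let $M_i$ be the largest number of mistakes on objects of class $i$ over all initial sets and flows.

**Theorem 2.** *Under Assumption 2,*

$$a_d\max_{j\ne i}S_{ij}\le1+M_i\le A_d\sum_{j\ne i}S_{ij}.$$

*In particular, for any two classes, $1+M_1$ equals $S_{12}$ up to a factor depending only on $d$.*

**Consequence 2.** For two unit balls at distance $\varepsilon\le1$, the quantity $1+M_1$ has the exact order $\varepsilon^{-d/4}$.

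Indeed, let a point of $C_1$ lie at depth $\tau$ below the tangent hyperplane facing $C_2$. Its distance to $C_2$ is then between $\varepsilon+\tau$ and $\varepsilon+2\tau$. So $G_k$ lies between the caps of heights $\delta_k/4$ and $\delta_k$. The volume of $G_k+\delta_kB$ has order $\delta_k^{(d+1)/2}$, and its diameter has order $\delta_k^{1/2}$. Hence $\Phi(G_k,\delta_k)$ has order $\delta_k^{-d/4}$.

The lower bound requires one more lemma.

**Lemma 3.** *Put $\gamma=1/(64d^3)$. Let $G$ be a compact convex set of diameter $D\ge\delta/\gamma$, and let $c\in G$. Then $G$ contains a sequence of at least $a_d\Phi(G,\delta)$ points, each at distance greater than $\delta$ from the convex hull of its predecessors and the ball $c+\gamma DB$.*

**Proof.** By John's theorem [14], applied in the affine hull of $G$, the set $G$ contains an ellipsoid whose $d$-fold dilation about its center covers $G$. Hence, in suitable Cartesian coordinates,

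$$\Pi\subseteq G\subseteq d^{3/2}\Pi,\qquad\Pi=\prod_{i=1}^d[-b_i,b_i],\quad b_1\ge\dots\ge b_d\ge0,$$

and the first coordinate of $c$ is nonpositive. Then $D\le2d^2b_1$ and $\delta\le b_1/16$.

Write points as $(s,y)$, $y=(y_2,\dots,y_d)$, and let $q(y)=\sum y_i^2/b_i$, omitting the terms with $b_i=0$. Consider the points $x=(\sigma-q(y),y)$ with

$$\sigma\in4\delta\mathbf Z\cap[b_1/2,b_1],\qquad y_i\in2\sqrt{\delta b_i}\,\mathbf Z\cap[-\gamma b_i,\gamma b_i],$$

in nondecreasing order of $\sigma$. They lie in $\Pi$, and their number is at least

$$a_d\,\frac{b_1}{\delta}\prod_{i\ge2}\Big(1+\frac{b_i}\delta\Big)^{1/2}\ge a_d\Phi(G,\delta).$$

At these points, $q(y)\le d\gamma^2b_1$, $\|\nabla q(y)\|\le2\gamma\sqrt d$ and $\|\nabla F(x)\|\le2$. By (6), $\langle\nabla F(x),x-x'\rangle\ge4\delta$ for every predecessor $x'$ of $x$. For $x'\in c+\gamma DB$, we have

$$\langle\nabla F(x),x-x'\rangle\ge\frac{b_1}2-d\gamma^2b_1-2\gamma\sqrt d\,D-2\gamma D\ge\frac{b_1}4\ge4\delta.$$

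So the distance in question is at least $2\delta$. ∎

**Remark 4.** Lemmas 1 and 3 show that the maximal length of a $\delta$-chain in a compact convex set $G$, i.e., the convexified packing number of [8], lies between $a_d\Phi(G,\delta)$ and $A_d\Phi(G,\delta)$. When $D<\delta/\gamma$, a single point gives the lower bound.

**Proof of Theorem 2.** To a mistake at $x\in C_i$, assign an index $j$ attaining the minimum in (1), and then an index $k\in\{1,\dots,p\}$ with $\delta_k/2\le\operatorname{dist}(x,C_j)\le\delta_k$. The mistakes with the same $j$ and $k$ form a $(\delta_k/2)$-chain in $G_k$. By Lemma 1, there are at most $A_d\Phi(G_k,\delta_k)$ of them. This proves the upper bound.

For the lower bound, fix $j$ and take $C_j^0=C_j$. The function $f(x)=\operatorname{dist}(x,C_j)$ is convex and 1-Lipschitz. A point $x\in C_i$ is a mistake whenever $\operatorname{dist}(x,K_i^t)>f(x)$. Let $f$ attain its minimum $\delta_0$ on $C_i$ at $c$ and its maximum $r$ at $c'$. Put

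$$D_k=\operatorname{diam}G_k,\qquad V_k=\delta_k^{-d}\,v(G_k+\delta_kB),\qquad\Phi_k=\Phi(G_k,\delta_k).$$

Call the index $k$ *long* if $D_k\ge\delta_k/\gamma$, and *short* otherwise.

*Short indices.* For these, $\Phi_k\le A_d$. Their total contribution to $S_{ij}$ is at most $A_dp$, where $p\le1+\log_2(r/\delta_0)$.

Start from $C_i^0=\{c'\}$ and present points of the segment $[c,c']$ at which $f$ equals $r/3,r/9,\dots$, as long as these values are at least $\delta_0$. The function $f$ is monotone on the segment, so each presented point $x$ is at distance at least $2f(x)$ from the current hull. Hence $M_i\ge\lfloor\log_3(r/\delta_0)\rfloor$, and the short indices contribute at most $A_d(1+M_i)$.

*Long indices.* Let $l\ge k\ge1$, $x\in G_l$ and $\theta=2^{k-l-1}$. By convexity,

$$f(c+\theta(x-c))\le\delta_0+\theta\delta_l\le\delta_k.$$

Thus $(G_l-c)/\delta_l\subseteq2(G_k-c)/\delta_k$, and $V_l\le2^dV_k$.

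If there are long indices, let $k_1$ be the first one. Let $k_{s+1}$ be the first long index $k>k_s$ with $\gamma D_k\ge D_{k_s}$, as long as such an index exists. For a long index $l$, take the last $k_s\le l$. Then $D_l<D_{k_s}/\gamma$, so

$$\Phi_l^2\le2V_lD_l/\delta_l\le2^{d+1}\gamma^{-1}\,2^{-(l-k_s)}\,\Phi_{k_s}^2.$$

Consequently, the long indices contribute at most $A_d\sum_s\Phi_{k_s}$.

Now start from $C_i^0=\{c\}$. For $s=1,2,\dots$, present the sequence given by Lemma 3 for $G_{k_s}$, $\delta_{k_s}$ and $c$. The points of the earlier sequences lie in $G_{k_{s-1}}\subseteq c+\gamma D_{k_s}B$. So each presented point $x$ is at distance greater than $\delta_{k_s}\ge f(x)$ from the current hull and is a mistake. Hence $M_i\ge a_d\sum_s\Phi_{k_s}$.

Adding the two contributions, we obtain $S_{ij}\le A_d(1+M_i)$. ∎

Thus, nearest convex hull learning has a convergence rate of its own. For a fixed number of classes, its worst-case exponent is half the dimension, and for given classes the rate is determined by the volumes and diameters of the parts of each class that are close to another class.
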